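\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\icr}{icr}

\title{Level algorithms for split equilibrium and fixed point problems\\ with upper hemicontinuous bifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give weakly and strongly convergent algorithms for the split equilibrium and fixed point problem of Dinh, Son and Anh in real Hilbert spaces. Both bifunctions may be pseudomonotone. If the feasible sets have nonempty relative interior, the only regularity required in the first variable is upper semicontinuity along segments. No weak or norm continuity, Lipschitz-type inequality, local boundedness, resolvent or operator norm is used. On arbitrary feasible sets, strong convergence holds if one adds either norm continuity in the first variable or a local Lipschitz-type inequality. We also determine exactly the feasible sets on which some deterministic method, accessing the bifunction through its convex sections, converges without such an addition. They are the sets that have a nonempty intrinsic core and are fragmented by their own gauge. On the nonnegative cone of $\ell^2$, every such method fails even for monotone bifunctions.

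\medskip\noindent
\textbf{Mathematics Subject Classification} 47H09, 47J25, 65K15, 90C33, 46B22
\end{abstract}

\section{Introduction}

In what follows, $\Hs_1$ and $\Hs_2$ are real Hilbert spaces, and the arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. We are given nonempty closed convex sets $C\subset\Hs_1$ and $Q\subset\Hs_2$, a bounded linear operator $A:\Hs_1\to\Hs_2$, bifunctions $f:C\times C\to\R$ and $g:Q\times Q\to\R$, and mappings $S:C\to C$ and $T:Q\to Q$. Write
\[
\Sol(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad \Fix(S)=\{x\in C:Sx=x\}.
\]
The problem is to find a point of
\begin{equation}\label{problem}
\Omega=\{x\in\Sol(C,f)\cap\Fix(S):\ Ax\in\Sol(Q,g)\cap\Fix(T)\}.
\end{equation}
Taking identity mappings for $S$ and $T$ gives the split equilibrium problem \cite{He,Mou}, which contains the split variational inequality problem \cite{CGR}. Taking $f=0$ and $g=0$ gives the split common fixed point problem \cite{CS}.

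Dinh, Son and Anh \cite{DSA} solved \eqref{problem} by the iteration
\begin{equation}\label{old}
\begin{cases}
y^k=\arg\min\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\
z^k=\arg\min\{\lambda_kf(y^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\
t^k=(1-\alpha)z^k+\alpha Sz^k,\qquad u^k=T^g_{\alpha_k}At^k,\\
x^{k+1}=P_C\big(t^k+\mu A^*(Tu^k-At^k)\big),
\end{cases}
\end{equation}
where $T^g_{\alpha_k}$ is the resolvent of $g$ and $0<\mu<1/\|A\|^2$. They proved weak convergence of \eqref{old} and strong convergence of a hybrid variant. In their theorems $S$ and $T$ are nonexpansive, and $g$ is monotone and satisfies the conditions of Blum and Oettli \cite{BO}. The bifunction $f$ is pseudomonotone, jointly weakly continuous, and of Lipschitz type with known constants:
\begin{equation}\label{lip}
f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .
\end{equation}

Several of these requirements have since been relaxed. Dinh, Son, Jiao and Kim \cite{DSJK} replaced \eqref{lip} by a linesearch, and Gebrie and Wangkeeree \cite{GW} avoided the norm of $A$. Further extragradient schemes for pseudomonotone split problems, including adaptive and inertial ones, appear in \cite{EENO,PRKD,SKRK}. For a single equilibrium problem, Deng, Hu and Fang \cite{DHF} proved strong convergence under joint weak continuity, with a Minty solution in place of monotonicity. Dinh, Thanh, Tuyen and Chen \cite{DTTC} obtained strong convergence for nonmonotone problems without joint weak continuity, so the removal of that hypothesis alone is not claimed as new here. D\'{\i}az Mill\'an \cite{DM} treats maximal monotone operators without continuity, given an oracle that approximately evaluates the Minty gap, which may require global optimization.

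These works leave a basic question. The theory of equilibrium problems needs only upper semicontinuity of $f(\cdot,y)$ along segments. Is this enough for a method that solves convex subproblems and no auxiliary equilibrium problems? We show that the answer depends on the feasible set, and we determine it for every closed convex set.
\begin{itemize}
\item If $C$ and $Q$ have nonempty relative interior, the answer is yes, even when $f$ and $g$ are both only pseudomonotone. The algorithms use subgradients, normal vectors and projections (Theorems \ref{weak} and \ref{strong}).
\item On arbitrary sets, strong convergence holds if each bifunction is, in addition, the sum of a term that is norm continuous in the first variable and a term that is locally of Lipschitz type. In particular, either one of the two regularity hypotheses on $f$ in \cite{DSA} suffices. The mappings $S,T$ need only be demicontinuous and hemicontractive (Theorem \ref{strong}).
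\item Without such an addition, a convergent deterministic method exists if and only if the feasible set is \emph{tame} in the sense of Definition \ref{tame} (Theorem \ref{sharp}).
\end{itemize}
Theorems \ref{weak} and \ref{strong} cover all data admitted in \cite{DSA}. They concern new iterations, in which the extragradient step is replaced by a finite inner loop. We do not claim that these are faster than \eqref{old} when the latter applies.

Several ingredients come from earlier work. The inner loop is related to the level methods of \cite{LNN}. The outer loops follow \cite{BC01,TTK}, with a step size of the type introduced in \cite{LMWX}. The use of Baire's theorem in Lemma \ref{baire} is inspired by the local boundedness of monotone operators \cite{Roc}. Tameness is a fragmentability condition of the kind that describes the Radon--Nikod\'ym property of dual spaces \cite{NP}, and we exploit it through a derivation of Szlenk's type \cite{Szl}; see \cite{DeM} for a different game governed by that property. The counterexamples use a resisting oracle \cite{NY}, and one of them is modelled on Wald's larger number game (see \cite{Hol}).

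Section 2 contains the assumptions and the inner loop. Sections 3 and 4 treat weak and strong convergence, each with a corollary. Section 5 characterizes the admissible feasible sets.

\section{Preliminaries}

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $\Hs$, and $P_C$ is the metric projection. We put $\dist(x,\emptyset)=+\infty$. Topological terms refer to the norm unless the weak topology is named. The first lemma is standard; see \cite{BC}.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] $\|P_Cx-q\|^2\le\|x-q\|^2-\|x-P_Cx\|^2$ for all $x\in\Hs$ and $q\in C$.
\item[(b)] If $D_1\supset D_2\supset\cdots$ are closed convex sets and $\sup_j\dist(x,D_j)<\infty$, then $\{P_{D_j}x\}$ converges strongly.
\item[(c)] (Opial) Let $\emptyset\ne\Omega\subset\Hs$. If $\{\|x^k-q\|\}$ converges for each $q\in\Omega$ and all weak sequential cluster points of $\{x^k\}$ lie in $\Omega$, then $\{x^k\}$ converges weakly to a point of $\Omega$.
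\end{itemize}
\end{lemma}

The relative interior $\ri C$ is the interior of $C$ in its closed affine hull. It is contained in the intrinsic core
\[
\icr C=\{c\in C:\ \text{for each }a\in C\text{ there is }t>0\text{ with }c+t(c-a)\in C\}.
\]
For $c\in\icr C$ put
\[
B_c=\{v\in\Hs: c\pm v\in C,\ \|v\|\le1\},\qquad |v|_c=\inf\{t>0:v\in tB_c\}.
\]
The set $B_c$ is bounded, closed, convex and symmetric, and $|\cdot|_c$ is a norm on the linear span of $C-C$. Any other $c'\in\icr C$ has the form $tc+(1-t)a$ with $a\in C$ and $0<t<1$, so $tB_c\subset B_{c'}$. Hence all these norms are equivalent.

\begin{definition}\label{tame}
The set $C$ is \emph{tame} if there is $c\in\icr C$ such that every nonempty bounded subset of $C$ has nonempty relatively weakly open subsets of arbitrarily small $|\cdot|_c$-diameter.
\end{definition}

Every set with $\ri C\neq\emptyset$ is tame, and in particular so is every finite-dimensional one. Indeed, $|\cdot|_c$ is then equivalent to $\|\cdot\|$ on the span of $C-C$. If $Z$ is bounded, $R=\sup_{v\in Z}\|v\|$, and $z\in Z$ satisfies $\|z\|^2>R^2-\varepsilon$, then $\{v\in Z:\langle v,z\rangle>R^2-\varepsilon\}$ contains $z$ and lies within distance $\sqrt{2\varepsilon}$ of it. The same argument, with a weighted inner product, shows that the compact ellipsoid $\{x\in\ell^2:\sum n^2x_n^2\le1\}$ is tame.

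The nonnegative cone of $\ell^2$ is not tame, because its intrinsic core is empty. Nor is the cube $\{x\in\ell^2:|x_n|\le2^{-n}\}$: its set of vertices has no isolated point, and distinct vertices are at $|\cdot|_0$-distance $2$.

We impose the following conditions on a bifunction $f:C\times C\to\R$.

\medskip\noindent\textbf{Assumptions $A$} (all of the following)
\begin{itemize}
\item[$(A_1)$] $f(x,x)=0$ for all $x\in C$.
\item[$(A_2)$] $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
\item[$(A_3)$] $f$ is upper hemicontinuous: $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in C$.
\item[$(A_4)$] Each section $f(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
\textbf{Assumptions $B$} (any one of the following)
\begin{itemize}
\item[$(B_1)$] $\ri C\ne\emptyset$.
\item[$(B_2)$] $C$ is tame.
\item[$(B_3)$] $f=f_1+f_2$, where for each $x\in C$ we have $f_1(x,x)=0$, $f_1(\cdot,x)$ is continuous, $f_1(x,\cdot)$ is lower semicontinuous, and $f_2$ satisfies \eqref{lip} with some constants on a neighbourhood of $x$ in $C$.
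\item[$(B_4)$] $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$, and its resolvent is available.
\end{itemize}
Condition $(B_1)$ is a special case of $(B_2)$, listed separately because it allows an explicit algorithm. Condition $(B_4)$ is the setting of $g$ in \cite{DSA}. For it we need one known result.

\begin{lemma}[\cite{BO,CH}]\label{res}
Let $f$ be monotone and satisfy assumptions $A$. For each $x\in\Hs$ there is a unique $T^f_1x=z\in C$ such that $f(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_1^f$ is firmly nonexpansive, and $\Fix(T_1^f)=\Sol(C,f)$.
\end{lemma}

We now describe the inner loop. Let $h:C\times C\to(-\infty,+\infty]$ be convex and lower semicontinuous in its second variable, and suppose that its Minty set
\[
M(h)=\{q\in C:h(y,q)\le0\ \ \forall y\in C\}
\]
is nonempty.

\medskip\noindent\textbf{Level procedure.} Given $x\in\Hs$ and $\rho\in(0,1]$, put $y^0=P_Cx$. For $j=0,1,\dots$, form
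\[
M_j=\Big\{v\in C:\max_{i\le j}h(y^i,v)\le0\Big\},\qquad
D_j=\Big\{v\in C:\max_{i\le j}h(y^i,v)\le-\rho^2\Big\}.
\]
If
\begin{equation}\label{stop}
\dist(x,D_j)>\dist(x,M_j)+\rho,
\end{equation}
stop and return $P_{M_j}x$. Otherwise choose a trial point $y^{j+1}\in D_j$ with $\|y^{j+1}-x\|\le\dist(x,D_j)+\rho$. Except in case $(B_2)$ below, the choice is $y^{j+1}=P_{D_j}x$.

\medskip
Let $f$ satisfy assumptions $A$ and $B$, with $\Sol(C,f)\ne\emptyset$, and put
\[
L(y)=\{v\in C:f(y,v)\le0\}.
\]
By $(A_2)$, each $L(y)$ contains $\Sol(C,f)$. We fix one of the conditions $(B_1)$--$(B_4)$ that holds and define $R^f_\rho:\Hs\to C$ accordingly. In case $(B_4)$, $R^f_\rho=T^f_1$. In the other cases, $R^f_\rho(x)$ is the output of the level procedure for the following $h$, which always satisfies $\Sol(C,f)\subset M(h)$.

\medskip\noindent\emph{Case $(B_1)$.} Let $V$ be the closed linear span of $C-C$. If $y\in\ri C$, then $f(y,\cdot)$ is finite, convex and lower semicontinuous near $y$ in the complete space $y+V$, so it has a subgradient $\xi\in V$ at $y$. Put $d(y)=\xi/\|\xi\|$, or $d(y)=0$ if $\xi=0$. If $y\in C\setminus\ri C$, let $d(y)\in V$ be a unit outer normal to $C$ at $y$. In both situations
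\begin{equation}\label{normal}
\langle d(y),v-y\rangle\le0\quad\forall v\in L(y),\qquad\text{and}\qquad \|d(y)\|=1\ \text{ if }y\notin\Sol(C,f).
\end{equation}
Take $h(y,v)=\langle d(y),v-y\rangle$.

\medskip\noindent\emph{Case $(B_2)$.} Fix $c\in\icr C$. Put $h(y,\cdot)=0$ if $y\in\Sol(C,f)$. Otherwise put
\[
h(y,v)=-\max\{r\in[0,1]:v+rB_c\subset L(y)\}\quad\text{for }v\in L(y),
\]
and $h(y,v)=+\infty$ for $v\notin L(y)$. The admissible pairs $(v,r)$ form a closed convex set, so $h(y,\cdot)$ is convex and lower semicontinuous.

The trial points are chosen by rank. For a weakly compact $K\subset C$, let $K^0=K$. Obtain $K^{\alpha+1}$ by deleting from $K^\alpha$ all its relatively weakly open subsets of $|\cdot|_c$-diameter less than $\rho^2$, and take intersections at limit ordinals. These sets are weakly compact, and by tameness they decrease strictly until they are empty. The \emph{rank} of $v\in K$ is the largest $\alpha$ with $v\in K^\alpha$. Every nonempty weakly closed $F\subset K$ has a point of maximal rank, because by compactness the first $\beta$ with $F\cap K^\beta=\emptyset$ is a successor. Now let $K_n=\{v\in C:\|v-x\|\le n\rho\}$, and let $n_j$ be the least positive integer with $D_j\cap K_{n_j}\neq\emptyset$. Choose $y^{j+1}\in D_j\cap K_{n_j}$ of maximal rank with respect to $K_{n_j}$. This choice is not meant for computation; its purpose is the exact characterization in Section 5.

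\medskip\noindent\emph{Case $(B_3)$.} Take $h=f$. Neither the decomposition nor the constants need to be known.

\medskip
Finally, a mapping $S:C\to C$ is \emph{demicontinuous} if $x^k\to x$ implies $Sx^k\rightharpoonup Sx$. It is \emph{pseudocontractive} if $I-S$ is monotone, and \emph{hemicontractive} if $\langle x-Sx,x-q\rangle\ge0$ for all $x\in C$ and $q\in\Fix(S)$. Nonexpansive mappings are pseudocontractive, and pseudocontractive mappings are hemicontractive. The bifunction $f_S(x,y)=\langle x-Sx,y-x\rangle$ satisfies $\Sol(C,f_S)=\Fix(S)$, as one sees by taking $y=Sx$. We write $R^S_\rho(x)$ for the output of the level procedure with $h=f_S$.

\section{Weak convergence theorem}

\begin{theorem}\label{weak}
Let $f$ on $C$ and $g$ on $Q$ each satisfy assumptions $A$ and $B$. If case $(B_3)$ is used for a bifunction, suppose also that it is monotone or weakly sequentially upper semicontinuous in its first variable. Let $S$ and $T$ be demicontinuous and pseudocontractive, and let $\Omega\ne\emptyset$. Take $x^1\in C$ and $\{\rho_k\}\subset(0,1]$ with $\rho_k\to0$. Compute
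\begin{equation}\label{step}
\begin{cases}
z^k=R^f_{\rho_k}(x^k),\qquad t^k=R^S_{\rho_k}(z^k),\\
u^k=R^g_{\rho_k}(At^k),\qquad v^k=R^T_{\rho_k}(u^k),\\
\gamma_k=\|At^k-u^k\|^2+\|u^k-v^k\|^2+\|v^k-At^k\|^2,\\
b^k=A^*(At^k-v^k),\\
s^k=t^k-\dfrac{\gamma_k}{2\|b^k\|^2}\,b^k\qquad(s^k=t^k\text{ if }b^k=0),
\end{cases}
\end{equation}
and set $x^{k+1}=P_C(s^k)$. Then every call of the level procedure stops after finitely many steps. Moreover, there is $p\in\Omega$ such that $\{x^k\}$, $\{z^k\}$, $\{t^k\}$ converge weakly to $p$ and $\{u^k\}$, $\{v^k\}$ converge weakly to $Ap$.
\end{theorem}

The proof rests on four lemmas. The first explains the stopping rule \eqref{stop}.

\begin{lemma}\label{limit}
Suppose that the level procedure for $h$, with input $(x^k,\rho_k)$, stops and returns $z^k$ for each $k$. Assume that $\rho_k\to0$, that $z^k-x^k\to0$, and that $\{x^k\}$ converges weakly (strongly) to $p$. Then some sequence $\{y^n\}\subset C$ converges weakly (strongly) to $p$ and satisfies
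\begin{equation}\label{nomargin}
\limsup_{n\to\infty}h(y^n,w)\ge0\qquad\forall w\in C.
\end{equation}
\end{lemma}

\begin{proof}
The sets $M_j$ decrease, and \eqref{stop} fails before the last step. Hence every trial point $y$ of the $k$th call, including the initial one, satisfies $\|y-x^k\|\le\|z^k-x^k\|+2\rho_k$. List the trial points of all calls in order as $\{y^n\}$. This sequence converges to $p$ in the same sense as $\{x^k\}$.

If \eqref{nomargin} fails for some $w$, there is $\delta>0$ such that, for all large $k$, every trial point $y$ of the $k$th call satisfies $h(y,w)\le-\delta$. It also satisfies $h(y,z^k)\le0$. By convexity, for large $k$ the point $z^k+(\rho_k^2/\delta)(w-z^k)$ lies in the last set $D_j$ of that call. Since $\{z^k\}$ is bounded,
\[
\dist(x^k,D_j)\le\|z^k-x^k\|+\frac{\rho_k^2}{\delta}\|w-z^k\|\le\dist(x^k,M_j)+\rho_k
\]
for large $k$. This contradicts \eqref{stop}.
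\end{proof}

The next lemma takes the place of continuity. Along a sequence converging weakly to a nonsolution, the sets $L(y^n)$ eventually contain a common ball of the gauge $|\cdot|_c$.

\begin{lemma}\label{baire}
Let $f$ satisfy assumptions $A$, let $\{y^n\}\subset C$, and let $y^n\rightharpoonup p\notin\Sol(C,f)$.
\begin{itemize}
\item[(i)] Let $f(p,w)<0$ and $w_t=p+t(w-p)$. For every sufficiently small $t>0$ we have $\liminf_nf(w_t,y^n)>0$, and $f(y^n,w_t)<0$ for all large $n$. In particular, $y^n\notin\Sol(C,f)$ for all large $n$.
\item[(ii)] If $c\in\icr C$, there are $w\in C$ and $r\in(0,1]$ such that $w+rB_c\subset L(y^n)$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By $(A_3)$, $f(w_t,w)<0$ for small $t\in(0,1)$. Since
\[
0=f(w_t,w_t)\le(1-t)f(w_t,p)+tf(w_t,w),
\]
we get $f(w_t,p)>0$. By $(A_4)$ the function $f(w_t,\cdot)$ is weakly lower semicontinuous, which gives the first assertion. The second follows from $(A_2)$.

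(ii) Fix $w^0\in C$ with $f(p,w^0)<0$. For positive integers $l,m,N$ and $b\in B_c$, put
\[
\Lambda_{l,m}(b)=p+\frac1m\Big[\Big(1-\frac1l\Big)w^0+\frac1l(c+b)-p\Big]\in C,
\]
\[
E_{l,m,N}=\{b\in B_c:\ \Lambda_{l,m}(b)\in L(y^n)\ \ \forall n\ge N\}.
\]
The sets $E_{l,m,N}$ are closed. They cover $B_c$: given $b$, convexity yields $f\big(p,(1-\frac1l)w^0+\frac1l(c+b)\big)<0$ for large $l$, and then (i) supplies $m$ and $N$.

The set $B_c$ is complete in the metric of $\Hs$. By Baire's theorem, some $E_{l,m,N}$ has an interior point $b^0$ relative to $B_c$. Since $B_c$ is bounded and convex, this $E_{l,m,N}$ contains $(1-\theta)b^0+\theta B_c$ for some $\theta\in(0,1)$. Take $w=\Lambda_{l,m}((1-\theta)b^0)$ and $r=\theta/(lm)$.
\end{proof}

Applying (i) to a constant sequence and using $(A_2)$, we recover the familiar equality $M(f)=\Sol(C,f)$ under assumptions $A$.

\begin{lemma}\label{sum}
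Let $f$ satisfy $(A_1)$, $(A_4)$ and $(B_3)$, let $\{y^n\}\subset C$, and let $y^n\to p$.
\begin{itemize}
\item[(i)] There is no $\varepsilon>0$ such that $f(y^i,y^j)\le-\varepsilon$ for all $i<j$.
\item[(ii)] If $(A_2)$ and $(A_3)$ also hold and $p\notin\Sol(C,f)$, then $\limsup_nf(y^n,w')<0$ for some $w'\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta(x,y,z)=f_1(x,z)-f_1(x,y)-f_1(y,z)$. For $x,y,z\in C$ near $p$,
\begin{equation}\label{tri}
f(x,z)\le f(x,y)+f(y,z)+\Delta(x,y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .
\end{equation}

(i) Suppose that such an $\varepsilon$ exists, and put $a_i=f(y^i,p)$ and $\ell=\liminf_ia_i$. By $(A_4)$, $a_i\le-\varepsilon$, so $\ell<+\infty$. The properties of $f_1$ give $\limsup_j\Delta(y^i,y^j,p)\le0$ for each $i$. Apply \eqref{tri} to $(y^i,y^j,p)$ and let $j\to\infty$ along a subsequence with $a_j\to\ell$. For all large $i$ we obtain
\[
a_i\le-\varepsilon+\ell+c_1\|y^i-p\|^2 .
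\]
Thus $\ell$ is finite and $\ell\le\ell-\varepsilon$, which is impossible.

(ii) Take $w$ with $f(p,w)<0$, and let $w_t=p+t(w-p)$ with $t>0$ small. Apply \eqref{tri} to $(y^n,w_t,p)$ and use Lemma \ref{baire}(i):
\[
\limsup_nf(y^n,p)\le f(w_t,p)-f_1(p,w_t)-f_1(w_t,p)+(c_1+c_2)t^2\|w-p\|^2 .
\]
Letting $t\downarrow0$ and using $(A_3)$ and the properties of $f_1$, we get $\limsup_nf(y^n,p)\le0$. Next apply \eqref{tri} to $(y^n,p,w_t)$. Since $\Delta(y^n,p,w_t)\to0$ and $f(p,w_t)\le tf(p,w)$,
\[
\limsup_nf(y^n,w_t)\le tf(p,w)+c_2t^2\|w-p\|^2 .
\]
The right-hand side is negative for small $t$.
\end{proof}

\begin{lemma}\label{key}
Let $f$ satisfy assumptions $A$ and $B$, and let $\Sol(C,f)\neq\emptyset$.
\begin{itemize}
\item[(a)] For all $x\in\Hs$ and $\rho\in(0,1]$, the point $z=R^f_\rho(x)$ is well defined, and
\[
\|z-q\|^2\le\|x-q\|^2-\|x-z\|^2\qquad\forall q\in M(f).
\]
\item[(b)] If $\rho_k\to0$, $x^k\to p$ and $R^f_{\rho_k}(x^k)-x^k\to0$, then $p\in\Sol(C,f)$.
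\item[(c)] In (b) it suffices that $x^k\rightharpoonup p$, provided that in case $(B_3)$ the bifunction is monotone or weakly sequentially upper semicontinuous in its first variable.
\end{itemize}
Statements (a) and (b) also hold, with $h=f$, if $f$ satisfies only $(A_1)$ and $(A_4)$, is continuous in its first variable, and has $M(f)\ne\emptyset$.
\end{lemma}

\begin{proof}
In case $(B_4)$, all claims follow from Lemma \ref{res} and the demiclosedness principle for nonexpansive mappings \cite{BC}. Consider the other cases.

(a) If the procedure stops, the inequality follows from $M(f)\subset M_j$ and Lemma \ref{basic}(a). Suppose that it never stops. Then
\begin{equation}\label{chain}
\dist(x,D_j)\le\dist(x,M(f))+\rho\quad\forall j,\qquad h(y^i,y^j)\le-\rho^2\quad\forall i<j .
\end{equation}
In cases $(B_1)$ and $(B_3)$, Lemma \ref{basic}(b) shows that $\{y^j\}$ converges strongly. In case $(B_1)$ this is impossible, because \eqref{chain} gives $\|y^{j+1}-y^j\|\ge\rho^2$. In case $(B_3)$ it contradicts Lemma \ref{sum}(i).

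In case $(B_2)$ we first show that
\begin{equation}\label{sep}
h(y,v)\le-\rho^2\quad\Longrightarrow\quad|y-v|_c\ge\rho^2 .
\end{equation}
The hypothesis implies that $v+\rho^2B_c\subset L(y)$ and that $f(y,w)<0$ for some $w\in C$. If $|y-v|_c<\rho^2$, then $y'=y+t(y-w)$ lies in $L(y)$ for small $t>0$. Convexity then gives $0=(1+t)f(y,y)\le f(y,y')+tf(y,w)<0$. This proves \eqref{sep}.

The integers $n_j$ are nondecreasing and, by \eqref{chain}, bounded. So $K_{n_j}$ equals a fixed set $K$ for large $j$. The sets $D_j\cap K$ decrease. Their maximal ranks therefore form a nonincreasing sequence of ordinals, which is eventually equal to some $\alpha$. Let $q$ be the weak limit of a subsequence of $\{y^j\}$. Then $q\in K^\alpha$ and $q\in D_j$ for all $j$, so $q$ has rank exactly $\alpha$. Hence $q$ lies in a relatively weakly open subset of $K^\alpha$ of $|\cdot|_c$-diameter less than $\rho^2$. This subset contains some $y^j$. Since $h(y^j,q)\le-\rho^2$, this contradicts \eqref{sep}.

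(b) and (c). Let $\{y^n\}$ be given by Lemma \ref{limit}; in particular $p\in C$. Suppose that $p\notin\Sol(C,f)$. In each case we contradict \eqref{nomargin}.

In case $(B_2)$, Lemma \ref{baire} gives $h(y^n,w)\le-r$ for large $n$.

In case $(B_1)$, take $c\in\ri C$, so that $B_c\supset\{v\in V:\|v\|\le\eta\}$ for some $\eta>0$. By Lemma \ref{baire}, for large $n$ we have $\|d(y^n)\|=1$ and $w+r\eta\,d(y^n)\in L(y^n)$. Then \eqref{normal} gives $h(y^n,w)\le-r\eta$.

In case $(B_3)$, statement (b) follows from Lemma \ref{sum}(ii). For (c), take $w$ with $f(p,w)<0$. Weak sequential upper semicontinuity gives $\limsup_nf(y^n,w)<0$. If instead $f$ is monotone, Lemma \ref{baire}(i) gives $\limsup_nf(y^n,w_t)\le-\liminf_nf(w_t,y^n)<0$ for small $t$.

For the last assertion of the lemma, $(B_3)$ holds with $f_1=f$. The proof of (a) in that case used neither $(A_2)$ nor $(A_3)$. Statement (b) follows directly from \eqref{nomargin} and the continuity of $f(\cdot,w)$.
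\end{proof}

If $S$ is demicontinuous and hemicontractive, then $f_S$ is continuous in its first variable and $\Fix(S)\subset M(f_S)$. So (a) and (b) apply to $R^S_\rho$ whenever $\Fix(S)\ne\emptyset$. If $S$ is also pseudocontractive, then $f_S$ is monotone and (c) applies as well.

\begin{proof}[Proof of Theorem \ref{weak}]
By Lemma \ref{key}(a), the iteration is well defined. Let $q\in\Omega$. The same lemma gives
\begin{align}
\|t^k-q\|^2&\le\|x^k-q\|^2-\|x^k-z^k\|^2-\|z^k-t^k\|^2,\label{e1}\\
\|v^k-Aq\|^2&\le\|At^k-Aq\|^2-\|At^k-u^k\|^2-\|u^k-v^k\|^2.\label{e2}
\end{align}
From \eqref{e2},
\[
2\langle b^k,t^k-q\rangle=\|At^k-v^k\|^2+\|At^k-Aq\|^2-\|v^k-Aq\|^2\ge\gamma_k .
\]
In particular, $b^k=0$ forces $\gamma_k=0$. If $b^k\ne0$, expanding the square gives
\begin{equation}\label{e3}
\|s^k-q\|^2\le\|t^k-q\|^2-\frac{\gamma_k^2}{4\|b^k\|^2}=\|t^k-q\|^2-\|s^k-t^k\|^2 .
\end{equation}
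In both situations, $\gamma_k=2\|b^k\|\,\|s^k-t^k\|\le2\|A\|\sqrt{\gamma_k}\,\|s^k-t^k\|$. Put
\begin{equation}\label{ek}
e_k=\|x^k-z^k\|^2+\|z^k-t^k\|^2+\|t^k-s^k\|^2 .
\end{equation}
Combining these relations, we obtain
\begin{equation}\label{fejer}
\|s^k-q\|^2\le\|x^k-q\|^2-e_k\quad\forall q\in\Omega,\qquad\qquad\gamma_k\le4\|A\|^2e_k .
\end{equation}

Since $\|x^{k+1}-q\|\le\|s^k-q\|$, the sequence $\{\|x^k-q\|\}$ converges, $e_k\to0$ and $\gamma_k\to0$. Let a subsequence of $\{x^k\}$ converge weakly to $p$. Along it, $z^k\rightharpoonup p$, $At^k\rightharpoonup Ap$ and $u^k\rightharpoonup Ap$. The four differences
\[
z^k-x^k,\qquad t^k-z^k,\qquad u^k-At^k,\qquad v^k-u^k
\]
tend to zero. Lemma \ref{key}(c), applied to $f$, $S$, $g$ and $T$ in turn, shows that $p\in\Omega$. By Lemma \ref{basic}(c), the whole sequence $\{x^k\}$ converges weakly to a point of $\Omega$. The claims for the other sequences follow from $e_k\to0$ and $\gamma_k\to0$.
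\end{proof}

\begin{remark}
In case $(B_1)$, an inner step uses one vector $d(y)$ and two projections onto intersections of $C$ with finitely many half-spaces. Lemma \ref{basic}(a) gives $\|y^{j+1}-x\|^2\ge\|y^j-x\|^2+\rho^4$. Hence a call that returns $z$ uses at most $1+(\|z-x\|+\rho)^2/\rho^4$ trial points. This bound involves neither the dimension nor any regularity constant of $f$.
\end{remark}

For identity mappings we have $R^S_\rho=P_C$ and $R^T_\rho=P_Q$. This gives the following result for the split equilibrium problem.

\begin{corollary}\label{cor1}
Let $C$ and $Q$ have nonempty relative interior, let $f$ and $g$ satisfy assumptions $A$, and suppose that $\Omega=\{x\in\Sol(C,f):Ax\in\Sol(Q,g)\}$ is nonempty. Then the iteration of Theorem \ref{weak} in case $(B_1)$, with $t^k=z^k$ and $v^k=u^k$, converges weakly to a point of $\Omega$. In particular, this holds for every solvable split variational inequality on such sets whose two operators are pseudomonotone and hemicontinuous.
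\end{corollary}

Assumptions $A$ allow very irregular bifunctions even in the plane. On $C=\R^2$, let $\kappa(x)=x_1x_2^2/(x_1^2+x_2^6)$ with $\kappa(0)=0$, fix $a\ne0$, and put
\[
f(x,y)=\exp(\kappa(x))\,\langle x-a,y-x\rangle .
\]
The function $\kappa$ is continuous on every line, so assumptions $A$ hold. Along the curves $x_1=\pm x_2^3$, $\kappa$ is unbounded above and below near $0$. Hence $f(\cdot,a)$ is neither upper semicontinuous at $0$ nor bounded near $0$. Moreover, if $y^n\to0$ and $\kappa(y^n)\to-\infty$, then $f(y^n,w)\to0$ for every $w$. So $f$ is not of Lipschitz type, by Lemma \ref{sum}(ii).

\section{Strong convergence theorem}

\begin{theorem}\label{strong}
Let $f$ on $C$ and $g$ on $Q$ each satisfy assumptions $A$ and $B$. Let $S$ and $T$ be demicontinuous and hemicontractive, and let $\Omega\neq\emptyset$. Take $x^1\in C_1=C$ and $\{\rho_k\}\subset(0,1]$ with $\rho_k\to0$. Compute $z^k,t^k,u^k,v^k,s^k$ by \eqref{step} and $e_k$ by \eqref{ek}, and set
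\begin{equation}\label{hybrid}
\begin{cases}
H_k=\{r\in\Hs_1:\|s^k-r\|^2\le\|x^k-r\|^2-e_k\},\\
C_{k+1}=C_k\cap H_k,\\
x^{k+1}=P_{C_{k+1}}(x^1).
\end{cases}
\end{equation}
Then the iteration is well defined, and $\Omega$ has a unique point $p$ nearest to $x^1$. The sequences $\{x^k\}$, $\{z^k\}$, $\{t^k\}$ converge strongly to $p$, and $\{u^k\}$, $\{v^k\}$ converge strongly to $Ap$.

Under the hypotheses of Theorem \ref{weak}, the same conclusions hold if one keeps only two half-spaces:
\begin{equation}\label{two}
C_{k+1}=\{r\in C\cap H_k:\langle x^1-x^k,r-x^k\rangle\le0\}.
\end{equation}
\end{theorem}

\begin{proof}
The derivation of \eqref{fejer} used only Lemma \ref{key}(a), so \eqref{fejer} remains valid and $\Omega\subset H_k$. The inequality defining $H_k$ is affine in $r$, so every $C_k$ is closed and convex. Since $x^k=P_{C_k}(x^1)$,
\[
C_k\subset W_k:=\{r:\langle x^1-x^k,r-x^k\rangle\le0\}.
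\]
By induction, both versions satisfy $\Omega\subset C_{k+1}\subset W_k$ for all $k$. In particular, they are well defined. Lemma \ref{basic}(a) and the inclusion $x^{k+1}\in W_k$ give
\begin{align}
\|x^k-q\|^2&\le\|x^1-q\|^2-\|x^1-x^k\|^2\qquad\forall q\in\Omega,\label{near}\\
\|x^{k+1}-x^k\|^2&\le\|x^1-x^{k+1}\|^2-\|x^1-x^k\|^2 .\notag
\end{align}
Therefore $\|x^1-x^k\|$ increases to a finite limit $\ell$, and $x^{k+1}-x^k\to0$. Since $x^{k+1}\in H_k$, we have $e_k\le\|x^k-x^{k+1}\|^2\to0$. By \eqref{fejer}, $\gamma_k\to0$ as well.

In version \eqref{hybrid} the sets $C_k$ decrease, so $\{x^k\}$ converges strongly to some $p$ by Lemma \ref{basic}(b). Then $z^k,t^k\to p$ and $u^k,v^k\to Ap$. Lemma \ref{key}(b), applied to $f$, $S$, $g$ and $T$, yields $p\in\Omega$.

In version \eqref{two}, let $p$ be the weak limit of a subsequence of $\{x^k\}$. As in the proof of Theorem \ref{weak}, Lemma \ref{key}(c) yields $p\in\Omega$. Since $\|x^1-p\|\le\ell$, inequality \eqref{near} with $q=p$ shows that $x^k\to p$. The other sequences converge as before.

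In both versions, passing to the limit in \eqref{near} gives
\[
\|x^1-p\|^2+\|p-q\|^2\le\|x^1-q\|^2\qquad\forall q\in\Omega.
\]
So $p$ is the unique point of $\Omega$ nearest to $x^1$.
\end{proof}

For a bifunction that is continuous in its first variable, pseudomonotonicity can be replaced by the existence of a Minty solution.

\begin{corollary}\label{cor2}
Suppose that each of $f$ and $g$ either satisfies assumptions $A$ and $B$, or satisfies $(A_1)$ and $(A_4)$ and is continuous in its first variable. In the latter case, use the bifunction itself as $h$. Let $S$ and $T$ be demicontinuous and hemicontractive, and assume that
\[
\Omega_0=\{q\in M(f)\cap\Fix(S):Aq\in M(g)\cap\Fix(T)\}\ne\emptyset .
\]
Then the sequence $\{x^k\}$ generated by \eqref{step} and \eqref{hybrid} converges strongly to a point of $\Omega$.
\end{corollary}

\begin{proof}
By Lemma \ref{key}(a), the relations \eqref{fejer} hold for $q\in\Omega_0$. The preceding proof then gives $\Omega_0\subset C_k$, $x^k\to p$, $e_k\to0$ and $\gamma_k\to0$. Lemma \ref{key}(b) gives $p\in\Omega$.
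\end{proof}

\section{Characterization theorem}

We now show that tameness cannot be weakened, whatever algorithm is used. A \emph{section method} on $C\subset\Hs$ is a sequence of arbitrary maps, the $n$th of which assigns a query $y^n\in C$ and an output $x^n\in\Hs$ to each $(n-1)$-tuple of real functions on $C$. It is run on a bifunction $f$ by supplying the sections
\[
f(y^1,\cdot),\ \dots,\ f(y^{n-1},\cdot).
\]
Thus the method is deterministic, knows $C$, receives each queried section in full, and has unlimited memory and computing power. Extragradient, linesearch, subgradient and bundle methods that evaluate $f$ on $C\times C$ are of this form. A resolvent step, which solves an auxiliary equilibrium problem, is not an allowed query.

\begin{theorem}\label{sharp}
For a nonempty closed convex subset $C$ of a real Hilbert space, the following are equivalent.
\begin{itemize}
\item[(i)] $C$ is tame.
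\item[(ii)] There is a section method whose outputs converge strongly to a point of $\Sol(C,f)$ for every $f$ that satisfies assumptions $A$ and has $\Sol(C,f)\ne\emptyset$.
\item[(iii)] There is a section method whose outputs converge weakly to a point of $\Sol(C,f)$ for every such $f$ that is, in addition, weakly upper semicontinuous in its first variable.
\end{itemize}
If $\icr C=\emptyset$, then (iii) fails even when $f$ is also required to satisfy $|f|\le1$ and $f(x,y)=-f(y,x)$.
\end{theorem}

\begin{proof}
For (i)$\Rightarrow$(ii), apply Theorem \ref{strong} in case $(B_2)$ with $\Hs_2=Q=\{0\}$, $g=0$ and $S=I$. The algorithm uses $f$ only through its sections at the trial points. Take these points as queries and the latest outer iterate as output. The implication (ii)$\Rightarrow$(iii) is clear.

Now suppose that $C$ is not tame, and fix a section method. We construct an admissible $f$ on which it fails.

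\medskip\noindent\emph{Case 1: $\icr C=\emptyset$.} To an index $n\ge0$ and a point $y^n\in C$ we attach a function $m_n$ as follows. Choose $a^n\in C$ such that $y^n+t(y^n-a^n)\notin C$ for all $t>0$. Put $\theta_n=2^{-n-1}/(1+\|a^n\|)$ and
\[
m_n(v)=\theta_n^{-1}\max\{t\in[0,\theta_n]:v\in ta^n+(1-t)C\},\qquad v\in C .
\]
The admissible pairs $(v,t)$ form a closed convex set. Hence $m_n:C\to[0,1]$ is concave and upper semicontinuous. The choice of $a^n$ gives $m_n(y^n)=0$.

A closed convex set contains all absolutely convergent countable convex combinations of its points. Therefore, whatever $y^0,y^1,\dots$ are, the point
\[
\bar z=\sum_{n\ge0}\theta_na^n+\Big(1-\sum_{n\ge0}\theta_n\Big)a^0
\]
belongs to $C$ and satisfies $m_n(\bar z)=1$ for all $n\ge0$.

On the ordered index set $J=\{0,1,2,\dots,\omega,\omega+1\}$, define
\[
\varphi_0=1,\quad\varphi_n=\min\{m_1,\dots,m_n\},\quad\varphi_\omega=\inf_n\varphi_n,\quad\varphi_{\omega+1}=\min\{\varphi_\omega,m_0\},
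\]
and put $\varphi_{\omega+2}=0$. These functions are concave and upper semicontinuous. The differences $\pi_i=\varphi_i-\varphi_{i+1}$, $i\in J$, are nonnegative and sum to $1$. Let
\begin{equation}\label{wald}
f(x,y)=\sum_{i>j}\pi_i(x)\pi_j(y)-\sum_{i<j}\pi_i(x)\pi_j(y)
=\sum_{i\in J}\pi_i(x)\big[1-\varphi_i(y)-\varphi_{i+1}(y)\big].
\end{equation}
The first expression shows that $|f|\le1$ and $f(x,y)=-f(y,x)$. The second series converges uniformly in $y$, so $f(x,\cdot)$ is convex and lower semicontinuous. Consequently $f(\cdot,y)=-f(y,\cdot)$ is weakly upper semicontinuous, and assumptions $A$ hold. Moreover,
\[
f(\bar z,y)=1-\varphi_{\omega+1}(y)\ge0\quad\forall y\in C,\qquad f(y^0,\bar z)=-1 .
\]
Thus $\bar z$ is a solution and $y^0$ is not.

It remains to choose the points. For $n\ge1$ we have $\varphi_n(y^n)=0$, so only the terms with $i<n$ contribute to the last expression in \eqref{wald} when $x=y^n$. The section $f(y^n,\cdot)$ is therefore determined by $m_1,\dots,m_n$. So we may define $y^1,y^2,\dots$ recursively as the queries of the method, and the whole run is independent of $y^0$. If the outputs converge weakly to a point of $C$, let $y^0$ be that point. Otherwise choose $y^0\in C$ arbitrarily. In either event, the outputs do not converge weakly to a solution.

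\medskip\noindent\emph{Case 2: there is $c\in\icr C$.} Since $C$ is not tame, there are $\delta>0$ and a nonempty bounded set $Z\subset C$ all of whose nonempty relatively weakly open subsets have $|\cdot|_c$-diameter greater than $2\delta$.

Put $U_0=Z$. Given $y^n\in C$ and a nonempty relatively weakly open set $U_{n-1}\subset Z$, choose $z\in U_{n-1}$ with $|y^n-z|_c>\delta$. Separating $y^n-z$ from the closed convex set $\delta B_c$, we find $\xi^n\in\Hs$ with
\[
\langle\xi^n,y^n-z\rangle>1\ge\langle\xi^n,b\rangle\qquad\forall b\in\delta B_c .
\]
Define
\[
U_n=\{v\in U_{n-1}:\langle\xi^n,y^n-v\rangle>1\},\qquad
\psi_n(v)=3\max\{0,\,1+\langle\xi^n,v-y^n\rangle\}.
\]
Then $U_n$ is nonempty and relatively weakly open in $Z$, and $\psi_n(y^n)=3$.

Whatever $y^1,y^2,\dots$ are, the weak closures of the sets $U_n$ have a common point $\bar z\in C$, by weak compactness. We have $\psi_n(\bar z)=0$, and hence $\psi_n(v)\le3|v-\bar z|_c/\delta$ for all $v\in C$. Put
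\[
G_0=0,\qquad G_n=\max\{\psi_1,\dots,\psi_n\},\qquad G=\sup_nG_n .
\]
Then $G$ is finite, convex and lower semicontinuous on $C$, and $G(\bar z)=0$. Since $C$ is not a singleton, there are distinct $a',a''\in C$ with $G(a')\le1$ and $G(a'')\le1$. Fix $\lambda>2/\|a'-a''\|$.

Let $a\in\{a',a''\}$ and $s_n=1-2^{-n}$ for $n\ge0$. Define $\Gamma:\R\times C\to[0,\infty)$ by
\[
\Gamma(s,v)=0\ \ (s\le0),\qquad\Gamma(s_n,v)=G_n(v),\qquad\Gamma(s,v)=G(v)+(s-1)\lambda\|v-a\|\ \ (s\ge1),
\]
with affine interpolation in $s$ on each interval $[s_n,s_{n+1}]$. Put $\Phi(s,v)=\Gamma(s,v)+s-3$. Each $\Phi(s,\cdot)$ is convex and lower semicontinuous. Each $\Phi(\cdot,v)$ is strictly increasing and continuous; continuity at $s=1$ holds because $G_n(v)\uparrow G(v)$. So $\Phi(\cdot,v)$ has a unique zero $\tau(v)\in(0,3]$. The sets
\[
\{v\in C:\tau(v)\ge s\}=\{v\in C:\Phi(s,v)\le0\}
\]
are closed and convex, so $\tau$ is weakly upper semicontinuous. Define
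\[
f_a(x,y)=\Phi(\tau(x),y).
\]
This bifunction satisfies $(A_1)$ and $(A_4)$. It is weakly upper semicontinuous in $x$, being a continuous increasing function of $\tau(x)$, so $(A_3)$ holds. Also $f_a(x,y)$ has the same sign as $\tau(x)-\tau(y)$. This gives $(A_2)$ and shows that $\Sol(C,f_a)$ is the set of maximizers of $\tau$.

The set
\[
\{v\in C:\tau(v)\ge2\}=\{v\in C:G(v)+\lambda\|v-a\|\le1\}
\]
contains $a$ and is weakly compact. Hence $\Sol(C,f_a)$ is nonempty and lies within distance $1/\lambda$ of $a$. By the choice of $\lambda$, the solution sets of $f_{a'}$ and $f_{a''}$ are disjoint.

Finally, $\Phi(s_n,y^n)\ge s_n>0$ for $n\ge1$, so $\tau(y^n)<s_n$. The section $f_a(y^n,\cdot)$ is therefore determined by $\psi_1,\dots,\psi_n$ alone. So we may again define $y^1,y^2,\dots$ recursively as the queries of the method. The method then produces the same outputs for $f_{a'}$ and $f_{a''}$, and it fails for at least one of them.
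\end{proof}

The equilibrium problem on either feasible set is a special case of \eqref{problem}, so the obstruction applies to both $C$ and $Q$. Theorem \ref{sharp} also shows that continuity of $f_1(\cdot,x)$ in $(B_3)$ cannot be relaxed to upper semicontinuity. Finally, the bifunction \eqref{wald} satisfies all the hypotheses imposed on $g$ in \cite{DSA}. When $Q$ is the nonnegative cone of $\ell^2$, the resolvent in \eqref{old} therefore cannot be replaced, under those hypotheses, by convex programs built from finitely many sections of $g$ per iteration.

\bigskip\noindent\textbf{Conclusion.}
A level procedure with finite termination yields weakly and strongly convergent algorithms for problem \eqref{problem} with two pseudomonotone bifunctions. On sets with nonempty relative interior, and more generally on tame sets, upper hemicontinuity is the only regularity needed in the first variable. On every other closed convex set, no deterministic section method succeeds under that hypothesis. Strong convergence is then restored by continuity in the first variable or by a local Lipschitz-type inequality.

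\end{document}
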